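# Statistical Learning Needs Randomness but Not Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vapnik's general learning setting, a learner receives i.i.d. examples and must return a hypothesis of nearly optimal expected loss. It may also use two resources that say nothing about the distribution: the order of the examples and its own random bits. The strongest characterizations of learnability by stability, due to Shalev-Shwartz, Shamir, Srebro, and Sridharan, each rely on one of them. These authors asked whether symmetric deterministic learners suffice, and whether they can be made leave-one-out stable or uniformly replace-one stable. We answer all three questions. Every deterministically learnable problem has a symmetric deterministic learner that asymptotically minimizes the empirical risk and is both leave-one-out stable and hypothesis stable. Uniform replace-one stability, however, can be impossible for symmetric learners, even on average over the sample. We also show that randomness, unlike order, can be necessary for learning itself. There is a countable problem that a randomized learner can learn and no deterministic learner can, and the same separation holds for proper multiclass PAC learning. For a natural hashing problem, whether randomness is needed is independent of ZFC. Our lower bounds color finite sets by the learner's behavior and apply the partition theorems of Ramsey and of Erdős and Rado, adapting an argument of Ben-David, Mansouri, and Mehrotra for positive-only learning.

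## 1 Introduction

Vapnik's general learning setting [Vap95] treats classification, regression, clustering, and stochastic optimization as instances of one task. A learner sees examples from an unknown distribution and chooses a hypothesis, which is charged its expected loss under the same distribution.

Formally, a *learning problem* consists of a domain $\mathcal Z$, a hypothesis class $\mathcal H$, and a loss $f:\mathcal H\times\mathcal Z\to[0,1]$. The *risk* of $h$ under a distribution $\mathcal D$ is $F_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}f(h,z)$, and $F^*_{\mathcal D}=\inf_hF_{\mathcal D}(h)$.

**Problem 1 (Learning in the general setting).** Given $(\mathcal Z,\mathcal H,f)$, find a learner $\mathcal A$ with outputs in $\mathcal H$ and a nonincreasing sequence $\varepsilon(n)\to0$, called its rate, such that for every $\mathcal D$ and every $n\ge1$,
$$\mathbb E_{S\sim\mathcal D^n}F_{\mathcal D}(\mathcal A(S))\le F^*_{\mathcal D}+\varepsilon(n).$$
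If the learner is randomized, the expectation includes its randomness.

When empirical risks converge uniformly, empirical risk minimization (ERM) solves Problem 1. With a fixed tie-breaking rule, ERM is deterministic and *symmetric*, meaning that it ignores the order of the sample. Shalev-Shwartz, Shamir, Srebro, and Sridharan [SSSS09, SSSS10] showed that some problems are learnable although ERM fails, and they characterized learnability by stability instead. A problem is learnable if and only if it has an asymptotic empirical risk minimizer (AERM) that is uniformly replace-one (*uniform-RO*) stable. With a randomized learner, they obtain a still stronger form of stability.

Their deterministic learner is stable because it reads only the first few examples, so it is not symmetric. For symmetric deterministic learners they obtained only a weak form of leave-one-out (LOO) stability, in which increases and decreases of the loss may cancel. The closing sections of the two papers ask the following about deterministic learners.

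- **(Q1)** Does every learnable problem have a symmetric learner? [SSSS10]
- **(Q2)** Can this learner be taken to be a LOO stable AERM? [SSSS09]
- **(Q3)** Can it be taken to be a uniform-RO stable AERM? [SSSS10]

Shuffling the sample makes any learner symmetric, but shuffling uses randomness. So a fourth question lies behind these three: can a learner's randomness always be removed? It is not listed in those papers, and we have not found it answered elsewhere. Together, the four questions ask:

> *Can a learner do without randomness and without the order of its sample?*

### 1.1 Our Contributions

We answer (Q1) and (Q2) positively and (Q3) negatively. We begin by showing that randomness cannot be removed.

**Informal Theorem 1.1 (Randomness Is Necessary; see Theorem 3.1).** *Some problem with a countable domain, a countable class, and a $\{0,1\}$-valued loss is learnable by a randomized learner but by no deterministic learner.*

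The problem is a form of *hashing*. A hypothesis assigns keys to buckets, an example is a pair of keys, and the loss is one if the two keys collide. The separation transfers to proper multiclass PAC learning, for a class of Littlestone dimension one (Corollary 3.5).

Randomness was recently shown to be necessary in proper positive-only learning [BMMZ26, BMM26]. Those lower bounds use two features of their model. The learner is tested on a region from which it receives no examples, and it sees its sample as an unordered multiset. We have neither feature: training and test distributions agree, and the learner may extract random bits from the order.

The randomized learner in Informal Theorem 1.1 converges slowly. On larger domains, it need not read its sample at all. Below, $\aleph_\omega$ is the supremum of the cardinals $\aleph_0,\aleph_1,\ldots$, and $\beth_\omega$ is the supremum of $\aleph_0,2^{\aleph_0},2^{2^{\aleph_0}},\ldots$.

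**Informal Theorem 1.2 (Domain Size and Randomness; see Theorem 3.2).** *Hashing a set $V$ into countably many buckets is learnable by a randomized learner that ignores its examples. It is deterministically learnable if $|V|\le2^{\aleph_k}$ for some finite $k$, and is not if $|V|\ge\beth_\omega$. For $|V|=\aleph_\omega$, deterministic learnability is independent of ZFC.*

A learner that ignores its examples is perfectly stable. Hence the randomized stability condition of [SSSS10] describes strictly more problems than their deterministic one, although both are usually stated as characterizations of the same notion (see, e.g., [RB11, Section 2.2]).

**Order and stability.** These results close the route to (Q1) that shuffles and then applies a general derandomization. A direct construction works.

**Informal Theorem 1.3 (Symmetric Learners Suffice; see Theorem 3.3).** *Every deterministically learnable problem is learned by a symmetric deterministic AERM that is LOO stable and hypothesis stable. Polynomial rates remain polynomial.*

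Hypothesis stability [KR99, BE02] goes beyond (Q2). It says that deleting an example barely changes the output's loss function in $L^1(\mathcal D)$. The last result shows that the answer changes once an adversary chooses the perturbation.

**Informal Theorem 1.4 (Uniform-RO Stability Needs Order; see Theorem 3.4).** *Some countable problem is deterministically learnable at rate $1/(n+1)$ but has no symmetric deterministic uniform-RO stable AERM. This remains true if the sample is i.i.d. and the replacement and test points are fixed before it is drawn.*

### 1.2 Technical Overview

**Coloring by the learner's behavior.** Our lower bounds follow the method of Ben-David, Mansouri, and Mehrotra [BMM26]. They color each finite set by what the learner does when points of the set are withheld from it. The Erdős–Rado theorem handles the infinitely many colors that arise. On the resulting homogeneous set, the learner's prediction at an unseen point depends only on which gap between sample points contains it.

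**A loss that punishes homogeneity.** In [BMM26], the learner then fails on a hidden negative point or on unseen positive points. We have no hidden points, and we must keep the problem easy for randomized learners. We therefore choose a loss that charges the learner for treating two points alike. On a homogeneous set of keys, two consecutive unseen keys lie in the same gap, so they receive the same bucket. If we pair up consecutive keys and take the uniform distribution on the pairs, almost every pair collides. A random assignment to $q$ buckets, in contrast, has risk $1/q$ under every distribution.

**Passing to a countable domain.** If $V$ is countable, a deterministic learner can give every key its own bucket. We prevent this by allowing key $v$ only $g(v)$ buckets, where $g$ tends to infinity very slowly. Its growth makes random hashing accurate outside a finite set of keys, on which we use ERM. Its slowness provides long intervals with a bounded number of buckets, where the finite Ramsey theorem applies.

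**A symmetric stable learner.** Given a learner $\mathcal A$, we run it on every tuple $T$ of sample points and minimize the total empirical loss plus $|T|^3$. The penalty keeps $T$ short, so a compression argument gives generalization. The penalty does not depend on the sample size, so the minimizers for nested samples can be compared directly. This gives LOO stability.

For hypothesis stability, suppose two consecutive outputs are at distance $\beta$ in $L^1(\mathcal D)$. On $r$ further examples, their total losses differ by $\Omega(\beta\sqrt r)$ in expectation. The learner trained on the enlarged sample does about as well on these examples as the better of the two. If $\beta$ were large, it would therefore overfit, which we have excluded.

**Instability under insertion.** For (Q3), we color each $(n+1)$-element set by recording which deletions lead to equal outputs. On a homogeneous set, the output cannot be invariant under shifting the sample by one position, since the learner would then be constant. Hence inserting a new smallest point or a new largest point changes the output for half of the possible deletions.

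## 2 Preliminaries

**Notation.** Let $\mathbb N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and let $[V]^s$ be the family of $s$-element subsets of $V$. For a sample $S=(z_1,\ldots,z_n)$, put
$$L_S(h)=\sum_{i=1}^nf(h,z_i),\qquad F_S(h)=\frac{L_S(h)}n,\qquad F_S^*=\inf_hF_S(h).$$
We write $S+R$ for concatenation, and $S^{i\leftarrow w}$ for $S$ with $z_i$ replaced by $w$.

### 2.1 Learners and stability

**Learners.** A *deterministic learner* is a map $\mathcal A:\bigcup_{n\ge0}\mathcal Z^n\to\mathcal H$. It is *symmetric* if permuting the sample never changes its output. A *randomized learner* also receives a seed $\xi$ from a probability space $\Omega$, independent of the sample. We require $\xi\mapsto f(\mathcal A(S,\xi),z)$ to be measurable for all $S$ and $z$. A problem is *deterministically learnable* if a deterministic learner solves Problem 1.

**Assumption 1.** All distributions on $\mathcal Z$ have countable support.

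**Remark 2.1 (Other distributions).** As in [BHMSY19, BMM26], this convention makes Problem 1 meaningful for arbitrary maps. It is vacuous in Theorems 3.1 and 3.4, and every lower bound below uses finite support. Theorem 3.3 also holds, with the same proof, for all Borel distributions on a standard Borel space, provided $(T,z)\mapsto f(\mathcal A(T),z)$ is Borel. One only has to break ties by a Borel linear order.

**Empirical risk minimization.** A learner is an *AERM* if, for some $\alpha(n)\to0$ and all $\mathcal D$,
$$\mathbb E_{S\sim\mathcal D^n}[F_S(\mathcal A(S))-F_S^*]\le\alpha(n).$$
It is an *always-AERM* if the bound holds for every sample, without the expectation.

**Stability.** Each definition below requires a sequence $\beta(n)\to0$ that does not depend on $\mathcal D$. Let $S\sim\mathcal D^n$ and $z,w\sim\mathcal D$ be independent. A symmetric learner is

- *LOO stable* if $\mathbb E\,|f(\mathcal A(S),z)-f(\mathcal A(S+z),z)|\le\beta(n)$;
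- *hypothesis stable* if $\mathbb E\,|f(\mathcal A(S),w)-f(\mathcal A(S+z),w)|\le\beta(n)$.

A learner is *uniform-RO stable* if, for all $S\in\mathcal Z^n$ and all $w_1,\ldots,w_n,z\in\mathcal Z$,
$$\frac1n\sum_{i=1}^n\bigl|f(\mathcal A(S^{i\leftarrow w_i}),z)-f(\mathcal A(S),z)\bigr|\le\beta(n).$$
In that case its *averaged instability*
$$\rho_{\mathcal A}(n)=\sup_{\mathcal D}\ \sup_{w,z\in\mathcal Z}\ \mathbb E_{S\sim\mathcal D^n}\,\frac1n\sum_{i=1}^n\bigl|f(\mathcal A(S^{i\leftarrow w}),z)-f(\mathcal A(S),z)\bigr|$$
is also at most $\beta(n)$.

### 2.2 Set-theoretic background

**Cardinals.** Put $\beth_0=\aleph_0$ and $\beth_{j+1}=2^{\beth_j}$, and let $\kappa^+$ be the least cardinal above $\kappa$. The generalized continuum hypothesis (GCH) implies $\aleph_\omega=\beth_\omega$. If ZFC is consistent, then so are ZFC with GCH and ZFC with $2^{\aleph_0}>\aleph_\omega$ [Jec03].

**Partition theorems.** A set $X\subseteq V$ is *homogeneous* for a coloring of $[V]^s$ if all members of $[X]^s$ have one color.

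**Theorem 2.2 (Ramsey [Ram30]).** *Every coloring of $[\mathbb N]^s$ with finitely many colors has an infinite homogeneous set. For all $s,q,m\in\mathbb N$, there is an integer $R(s,q,m)$ such that, if $|V|\ge R(s,q,m)$, every coloring of $[V]^s$ with $q$ colors has a homogeneous set of size $m$.*

**Theorem 2.3 (Erdős–Rado [ER56]).** *Let $j,s\ge0$ be integers. If $|V|\ge\beth_{j+s}^+$, then every coloring of $[V]^{s+1}$ with at most $\beth_j$ colors has an infinite homogeneous set.*

## 3 Formal Statements of Our Results

For an infinite set $V$ of keys, the *hashing problem* $\mathsf{Hash}(V)$ is given by
$$\mathcal Z=[V]^2,\qquad\mathcal H=\mathbb N^V,\qquad f(h,\{u,v\})=\mathbf 1\{h(u)=h(v)\}.$$
For $g:\mathbb N\to\mathbb N$, the problem $\mathsf{Hash}_g$ has the domain and loss of $\mathsf{Hash}(\mathbb N)$. Its hypotheses are the maps $h$ with $h(v)\le g(v)$ for all $v$ and $h(v)=1$ for all but finitely many $v$. Its domain and class are both countable.

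Our first result is proved in Appendix C.

**Theorem 3.1 (Randomness Is Necessary).** *There is a function $g$ for which the following hold.*

1. *$\mathsf{Hash}_g$ is learnable by a randomized learner that tosses finitely many fair coins on each input.*
2. *For every deterministic learner $\mathcal A$ and every $n\ge1$, there is a finitely supported $\mathcal D$ under which some hypothesis has risk zero, while $F_{\mathcal D}(\mathcal A(S))\ge1-\frac1{n+1}$ with probability one over $S\sim\mathcal D^n$.*

The number of coins in part 1 depends on the observed keys. This is unavoidable: if it were bounded in terms of $n$, a deterministic learner could try every seed and compare the results on fresh examples.

Call a learner *sample-free* if its output depends only on its seed and the sample size. The next result is proved in Appendix D.

**Theorem 3.2 (Domain Size and Randomness).** *Let $V$ be an infinite set.*

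1. *$\mathsf{Hash}(V)$ has a sample-free randomized learner with rate $1/n$.*
2. *If $|V|\le2^{\aleph_k}$ for an integer $k\ge0$, it has a symmetric deterministic learner with rate $(k+1)/(n+1)$.*
3. *If $|V|\ge\beth_\omega$, it is not deterministically learnable. It is not even learnable by a randomized learner with $|\Omega|<\beth_\omega$.*
4. *Under GCH, it is deterministically learnable if and only if $|V|<\aleph_\omega$. If ZFC is consistent, deterministic learnability of $\mathsf{Hash}(\aleph_\omega)$ is independent of ZFC.*

The learner in part 1 draws an independent bucket for every key. Its seed space is therefore large, and part 3 shows that it must be. A large domain is also necessary: sample-free learners can be derandomized for every problem with $|\mathcal Z|<\aleph_\omega$ (Remark D.1).

We turn to (Q1) and (Q2). The proof of the following theorem is in Appendix E.

**Theorem 3.3 (Symmetric Learners Suffice).** *Suppose a problem has a deterministic learner with rate $\varepsilon$, and put*
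$$\eta(n)=\varepsilon(\lfloor n^{1/4}\rfloor)+4n^{-1/4}.$$
*Then it has a symmetric deterministic learner $\mathcal B$ with all of the following properties.*

1. *$\mathcal B$ learns with rate $\eta$ and is an always-AERM with rate $\eta$.*
2. *$\mathcal B$ is LOO stable with rate $3\eta$.*
3. *$\mathcal B$ is hypothesis stable with rate $60\sqrt\eta$.*

*Consequently, a problem is deterministically learnable if and only if it has a symmetric deterministic LOO stable AERM.*

For (Q3), consider the *avoidance problem*. Its hypotheses are the natural numbers, its examples are the finite sets $B\subseteq\mathbb N$, and $f(h,B)=\mathbf 1\{h\in B\}$. We prove the following in Appendix F.

**Theorem 3.4 (Uniform-RO Stability Needs Order).** *The avoidance problem is deterministically learnable with rate $1/(n+1)$. Every symmetric deterministic AERM $\mathcal A$ for it has $\rho_{\mathcal A}(n)\ge1/5$ for all sufficiently large $n$. In particular, no such learner is uniform-RO stable.*

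The worst-case statement alone has a simpler proof, which exploits tied samples (Remark F.1). Theorem 3.4 shows that the obstruction persists on typical samples.

Finally, Appendix G transfers the first two theorems to realizable multiclass PAC learning with the zero-one loss.

**Corollary 3.5 (Proper Multiclass Learning).** *There are multiclass concept classes of Littlestone dimension one that have a randomized proper PAC learner but no deterministic one. In one example, the domain, the label set, and the class are countable. In another, the randomized learner has expected error at most $1/n$.*

## 4 Conclusion

In the general learning setting, symmetric deterministic learners solve the same problems as arbitrary deterministic learners, and randomized learners solve strictly more. Symmetry is compatible with LOO stability and hypothesis stability, but not always with uniform-RO stability.

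Some quantitative questions remain. Is there a countable problem with a polynomial randomized rate and no deterministic learner? How much of the loss in rate in Theorem 3.3 is necessary? Without GCH, what happens to $\mathsf{Hash}(V)$ between the two bounds of Theorem 3.2?

## AI Disclosure

This paper, including its proofs, was produced by an AI system.

## A Extended Preliminaries

We collect three known tools.

**A maximal inequality.** Let $X$ be the mean of a $[0,1]$-valued variable minus the average of $n$ independent copies of it. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(8n)}$ for all $\lambda$. If $X_1,\ldots,X_M$ each satisfy this bound, then, whatever their joint law,
$$\mathbb E\max_jX_j\le\sqrt{\frac{\ln M}{2n}}.\tag{A.1}$$

**Fluctuations of a sum.** The following is a form of Khintchine's inequality.

**Lemma A.1.** *If $Y_1,\ldots,Y_r$ are bounded and i.i.d., then $\mathbb E|Y_1|\le\frac5{\sqrt r}\,\mathbb E\bigl|\sum_jY_j\bigr|$.*

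*Proof.* Put $\mu=\mathbb EY_1$ and $m=\mathbb E|\sum_jY_j|$, so that $|\mu|\le m/r$. Take independent copies $Y_j'$ and independent uniform signs $\sigma_j$. Symmetry, followed by Jensen's inequality given the signs, yields
$$2m\ge\mathbb E\Bigl|\sum_j(Y_j-Y_j')\Bigr|=\mathbb E\Bigl|\sum_j\sigma_j|Y_j-Y_j'|\Bigr|\ge\mathbb E|Y_1-Y_1'|\cdot\mathbb E\Bigl|\sum_j\sigma_j\Bigr|.$$
The first factor is at least $\mathbb E|Y_1-\mu|$. The sum of signs has second moment $r$ and fourth moment at most $3r^2$, so by Hölder's inequality the second factor is at least $\sqrt{r/3}$. Therefore $\mathbb E|Y_1|\le m/r+2\sqrt3\,m/\sqrt r\le5m/\sqrt r$. ∎

**Covering a distribution by a finite set.** If $|K|\le\aleph_k$, there is a map $\phi$ from subsets of $K$ of size at most $k+1$ to finite subsets of $K$ with the following property. Every finite $U\subseteq K$ has a subset $J$ with $|J|\le k+1$ and $U\subseteq\phi(J)$. This is due to [BHMSY19], and a proof in this form appears in [BMM26, Appendix E]. We use its standard consequence.

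**Lemma A.2.** *If $|K|\le\aleph_k$, there is a symmetric map $Q$ from finite sequences in $K$ to finite subsets of $K$ such that, for i.i.d. $x_1,\ldots,x_{n+1}$ from any countably supported distribution,*
$$\Pr[x_{n+1}\notin Q(x_1,\ldots,x_n)]\le\frac{k+1}{n+1}.$$

*Proof.* Let $Q(x_1,\ldots,x_n)$ be the union of $\phi(J)$ over all $J\subseteq\{x_1,\ldots,x_n\}$ with $|J|\le k+1$. Given $n+1$ points, choose at most $k+1$ indices whose points form a set $J$ with all $n+1$ points in $\phi(J)$. For every other index $i$, the point $x_i$ lies in the value of $Q$ on the remaining points. Exchangeability gives the bound. ∎

## B Related Work

**Stability and learnability.** Mukherjee, Niyogi, Poggio, and Rifkin [MNPR06] showed that LOO stability is necessary for the consistency of ERM. They use the fact that adding an example cannot increase an empirical minimizer's loss on it. Step 4 of Appendix E applies their observation to a penalized minimizer. Caponnetto and Rakhlin [CR06] proved that near-minimizers over a Donsker class are close to one another. Our proof of hypothesis stability has a similar aim but assumes no uniform convergence. For arbitrary learnable problems, the strongest earlier guarantees we know are those of [SSSS09, SSSS10], which are surveyed in [RB11].

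**Compression.** Learners determined by a short subsample generalize [LW86]. David, Moran, and Yehudayoff [DMY16] obtained approximate compression schemes in the general setting by applying a deterministic learner to the empirical distribution. Steps 1 and 2 of Appendix E build on their argument. A positive answer to (Q1) alone follows quickly from it by selecting the best subsample canonically. Our addition is the fixed penalty and the two stability guarantees that it gives.

**Randomness in learning.** Haussler, Kearns, Littlestone, and Warmuth [HKLW91] showed that randomized and deterministic learners are equivalent in binary PAC learning, by drawing random bits from the examples. For proper positive-only learning, [BMMZ26] separated the two, and [BMM26] showed that the separation for a fixed class can be independent of ZFC. Theorem 3.2 is modeled on the latter result, including its choice of two models of set theory.

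**Partition arguments.** Making an algorithm order-invariant by Ramsey's theorem goes back at least to Yao [Yao81]. The technique is also used in distributed computing [NS95], private learning [ALMM19], and the separation of realizable from agnostic learning [DMY16]. We take from [BMM26] its use with infinitely many colors and the coloring by deletions.

**Independence of learnability.** The first independence result is due to [BHMSY19]. Asilis et al. [ADDST25] transferred it to proper multiclass learning, where they allow randomized learners. In our examples, ZFC proves that a randomized learner exists. The transfer in Appendix G uses the device of [DSBS15, DS14, ADDST25], in which a concept uses its own name as a label.

## C Proof of Theorem 3.1

We must construct $g$, give a randomized learner, and defeat every deterministic one. The following lemma supplies the lower bound here and in Appendix D. Put
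$$\ell_n=(2n+1)\binom{2n+1}{2}^{n}.$$

**Lemma C.1 (Homogeneous keys collide).** *Let $W$ be a linearly ordered set, $C$ any set, and $n\ge1$. Suppose $\mathcal A$ assigns a function $\mathcal A(S):W\to C$ to every $S\in([W]^2)^n$. Then there is a coloring $\chi:[W]^{2n+1}\to C^{\ell_n}$ with the following property.*

*Let $N>n$, let $\{v_1<\cdots<v_{2N}\}$ be homogeneous, and put $e_k=\{v_{2k-1},v_{2k}\}$. For every $S\in\{e_1,\ldots,e_N\}^n$, the function $\mathcal A(S)$ is constant on each $e_k$ that does not occur in $S$.*

*Proof.* A *pattern* is a sequence $\pi$ of $n$ two-element subsets of $[2n+1]$, with repetitions allowed. For $U=\{u_1<\cdots<u_{2n+1}\}$, let $\pi(U)$ be the sample obtained by replacing each index $a$ in $\pi$ by $u_a$. Define
$$\chi(U)=\bigl(\mathcal A(\pi(U))(u_i)\bigr)_{\pi,\ i\in[2n+1]}.$$
This vector has $\ell_n$ coordinates. It records the learner's behavior on every ordering of the sample.

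Fix $S$ and $e_k$ as in the statement. Since $N>n$, we can choose $n$ distinct pairs among $e_1,\ldots,e_N$ that include all pairs of $S$ and exclude $e_k$. Let $P$ be their union, and put
$$U=P\cup\{v_{2k-1}\},\qquad U'=P\cup\{v_{2k}\}.$$
No point of $P$ lies between $v_{2k-1}$ and $v_{2k}$. Hence these two keys have the same position $i$ in $U$ and $U'$, and each point of $P$ has the same position in both sets. So one pattern $\pi$ satisfies $\pi(U)=\pi(U')=S$. Coordinate $(\pi,i)$ of the equality $\chi(U)=\chi(U')$ reads $\mathcal A(S)(v_{2k-1})=\mathcal A(S)(v_{2k})$. ∎

In the situation of the lemma, let $\mathcal D$ be uniform on $e_1,\ldots,e_N$. At most $n$ pairs occur in a sample, so
$$F_{\mathcal D}(\mathcal A(S))\ge1-\frac nN\qquad\text{for every }S\in\{e_1,\ldots,e_N\}^n.\tag{C.1}$$
On the other hand, the map that sends $v_2,v_4,\ldots,v_{2N}$ to bucket $2$ and all other keys to bucket $1$ has risk zero.

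*Proof of Theorem 3.1.*

**Step 1 (Choosing the number of buckets).** Divide $\mathbb N$ into consecutive intervals $I_1,I_2,\ldots$ of lengths
$$|I_n|=\max\bigl\{2^n,\ R\bigl(2n+1,\,2^{n\ell_n},\,2n(n+1)\bigr)\bigr\},$$
and set $g=2^n$ on $I_n$. Then $g$ is nondecreasing, at least $2$, and unbounded. Since $|I_{n-1}|\ge2^{n-1}$ for $n\ge2$, we also have $g(v)\le2v$ for all $v$.

**Step 2 (Defeating deterministic learners).** Fix $\mathcal A$ and $n$. Apply Lemma C.1 with $W=I_n$ and $C=[2^n]$, restricting each output to $I_n$. There are at most $2^{n\ell_n}$ colors, so Theorem 2.2 gives a homogeneous set of size $2N$ with $N=n(n+1)$. The zero-risk map described after (C.1) is a hypothesis of $\mathsf{Hash}_g$. Thus (C.1) proves part 2.

**Step 3 (Defining the randomized learner).** Given a sample of size $n$, put $t=\lceil\sqrt n\rceil$, and let $M$ be the largest key in the sample. The truncated loss
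$$f_t(h,e)=f(h,e)\,\mathbf 1\{e\subseteq[t]\}$$
depends only on the restriction of $h$ to $[t]$, and there are at most $(2t)^t$ such restrictions. The learner defines $h$ as follows.

- On $[t]$, it uses the first restriction that minimizes the empirical average of $f_t$.
- For $t<v\le M$, it draws $h(v)$ independently and uniformly from $[g(v)]$.
- On all remaining keys, it sets $h(v)=1$.

The output belongs to the class. Each $g(v)$ is a power of two, so finitely many fair coins suffice.

**Step 4 (Bounding its risk).** Let $\{u<v\}\sim\mathcal D$ be a test pair. We split the expected loss according to $v$.

Since $f_t\le f$, the optimal truncated risk is at most $F^*_{\mathcal D}$. By (A.1), the case $v\le t$ therefore contributes at most $F^*_{\mathcal D}+\sqrt{t\ln(2t)/(2n)}$.

If $t<v\le M$, then, given the sample and the test pair, $h(v)$ is uniform on $[g(v)]$ and independent of $h(u)$. This case contributes at most $1/g(t)$.

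In the remaining case $v>M$. Among $n+1$ pairs, at most one has a key larger than every key of the other pairs. By exchangeability, this case has probability at most $1/(n+1)$.

The excess risk is thus at most
$$\sqrt{\frac{t\ln(2t)}{2n}}+\frac1{g(t)}+\frac1{n+1}.$$
This bound does not depend on $\mathcal D$ and tends to zero. Its supremum over sample sizes at least $n$ is a rate, which proves part 1. ∎

## D Proof of Theorem 3.2

A countably supported distribution involves only countably many keys, and these can be given distinct buckets. So $F^*_{\mathcal D}=0$ throughout this appendix.

*Proof of Theorem 3.2.*

**Step 1 (Hashing at random).** For sample size $n$, draw $h$ from the product of uniform measures on $[n]^V$. The loss on a fixed pair depends on two coordinates, so it is measurable, and its expectation is $1/n$. This proves part 1.

**Step 2 (Small sets of keys).** Identify $V$ with a subset of $\{0,1\}^K$, where $|K|=\aleph_k$. For each pair $e$, fix a coordinate $\Delta(e)\in K$ on which its two keys differ. Given $S=(e_1,\ldots,e_n)$, form the finite set
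$$Q_S=Q(\Delta(e_1),\ldots,\Delta(e_n))$$
using Lemma A.2. Order $Q_S$ by a fixed linear order of $K$. Send each key to one plus the integer whose binary digits are the key's coordinates in $Q_S$.

This learner is symmetric. A test pair $e$ can collide only if $\Delta(e)\notin Q_S$, which has probability at most $(k+1)/(n+1)$. This proves part 2.

**Step 3 (Large sets of keys).** Let $|V|\ge\beth_\omega$, and let $\mathcal A$ be a learner with $|\Omega|<\beth_\omega$. A deterministic learner is the case $|\Omega|=1$. Put $C=\mathbb N^\Omega$, so that $|C|\le\beth_j$ for some finite $j$. We record all seeds at once by setting
$$\widehat{\mathcal A}(S)(v)=\bigl(\mathcal A(S,\xi)(v)\bigr)_{\xi\in\Omega}\in C.$$

Fix $n$ and a linear order of $V$, and apply Lemma C.1 to $\widehat{\mathcal A}$. The coloring has at most $\beth_j$ colors, and $|V|\ge\beth_{j+2n}^+$. Theorem 2.3 therefore gives an infinite homogeneous set.

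Take $2N$ of its points, with $N=2n$. For every sample from the resulting pairs and every seed, all unseen pairs collide. As in (C.1), the risk is at least $1/2$. Since $n$ was arbitrary, part 3 follows.

**Step 4 (Comparing two models).** If $|V|<\aleph_\omega$, then $|V|\le\aleph_k\le2^{\aleph_k}$ for some $k$, so part 2 applies. Under GCH, part 3 applies to every other $V$. In particular, $\mathsf{Hash}(\aleph_\omega)$ is not deterministically learnable under GCH. If instead $2^{\aleph_0}>\aleph_\omega$, part 2 with $k=0$ gives a deterministic learner. Both hypotheses are consistent with ZFC, which proves part 4. ∎

**Remark D.1 (Sample-free learners on small domains).** Let a problem with $|\mathcal Z|\le\aleph_k$ have a sample-free learner with rate $\varepsilon$, and put $f^*(z)=\inf_hf(h,z)$. Its guarantee on point masses shows that its output $h_m$ at sample size $m$ satisfies
$$\mathbb E\sum_{z\in U}\bigl(f(h_m,z)-f^*(z)\bigr)\le|U|\,\varepsilon(m)$$
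for every finite $U$. The summands are nonnegative. Taking $m$ large, we obtain a hypothesis whose loss is within $1/n$ of $f^*$ on all of $U$.

On input $S$, return such a hypothesis for $U=Q(S)$. Since $\mathbb E_{\mathcal D}f^*\le F^*_{\mathcal D}$, Lemma A.2 shows that this deterministic learner has excess risk at most $1/n+(k+1)/(n+1)$.

## E Proof of Theorem 3.3

Let $\mathcal A$ be a deterministic learner with rate $\varepsilon$. We construct $\mathcal B$ from it and verify the three properties in turn.

*Proof of Theorem 3.3.*

**Step 1 (Defining the learner).** A *candidate* for a sample $S$ is a finite tuple $T$ all of whose entries occur in $S$. It may be empty, and it may repeat an entry any number of times. Its score is
$$\Phi_S(T)=L_S(\mathcal A(T))+|T|^3.$$
If $|S|=n$, the empty tuple has score at most $n$. The minimum score is therefore attained, and only among the finitely many candidates of length at most $n^{1/3}$.

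Fix a linear order on all finite tuples. Let $T_S$ be the first minimizer, and set $\mathcal B(S)=\mathcal A(T_S)$. The candidates and their scores do not depend on the order of $S$, so $T_S$ and $\mathcal B$ are symmetric.

**Step 2 (Bounding the empirical and true risks).** Put $k=\lfloor n^{1/4}\rfloor$. Apply the guarantee of $\mathcal A$ at sample size $k$ to the empirical distribution of $S$. It shows that some candidate $T$ of length $k$ has $F_S(\mathcal A(T))\le F_S^*+\varepsilon(k)$. Hence, for every $S$,
$$F_S(\mathcal B(S))\le\frac{\Phi_S(T)}n\le F_S^*+\varepsilon(k)+n^{-1/4}.\tag{E.1}$$
So $\mathcal B$ is an always-AERM.

Now let $S\sim\mathcal D^n$ and $K=\lfloor n^{1/3}\rfloor$. For a tuple $I$ of at most $K$ indices from $[n]$, let $h_I$ be the output of $\mathcal A$ on the corresponding entries of $S$. There are at most $(n+1)^K$ such tuples, and $\mathcal B(S)$ is one of the $h_I$.

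Form $S^I$ by replacing the entries indexed by $I$ with fresh draws. Then $S^I\sim\mathcal D^n$ is independent of $h_I$, and $|F_S(h_I)-F_{S^I}(h_I)|\le K/n$. Applying (A.1) to the variables $F_{\mathcal D}(h_I)-F_{S^I}(h_I)$ gives
$$\mathbb E[F_{\mathcal D}(\mathcal B(S))-F_S(\mathcal B(S))]\le\frac Kn+\sqrt{\frac{K\ln(n+1)}{2n}}\le3n^{-1/4}.\tag{E.2}$$
The last inequality uses $\ln(n+1)\le8n^{1/6}$.

For each fixed $h$, we have $F_S^*\le F_S(h)$ and $\mathbb EF_S(h)=F_{\mathcal D}(h)$. Together with (E.1) and (E.2), this gives the first inequality below. The second follows from (E.2) and $F_{\mathcal D}(\mathcal B(S))\ge F^*_{\mathcal D}$:
$$\mathbb EF_{\mathcal D}(\mathcal B(S))\le F^*_{\mathcal D}+\eta(n),\qquad\mathbb EF_S(\mathcal B(S))\ge F^*_{\mathcal D}-\eta(n).\tag{E.3}$$
This proves part 1. Since $\eta$ is nonincreasing, (E.3) also holds with the same $\eta(n)$ for samples of size greater than $n$. Below we write $\eta=\eta(n)$.

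**Step 3 (Comparing nested samples).** Let $S^+=S+R$. We claim that
$$T_{S^+}\text{ is a candidate for }S\quad\Longrightarrow\quad L_R(\mathcal B(S^+))\le L_R(\mathcal B(S)).\tag{E.4}$$
Indeed, $T_S$ is always a candidate for $S^+$, so $\Phi_{S^+}(T_{S^+})\le\Phi_{S^+}(T_S)$. The premise gives $\Phi_S(T_{S^+})\ge\Phi_S(T_S)$. Subtracting these inequalities proves (E.4), because $\Phi_{S^+}(T)-\Phi_S(T)=L_R(\mathcal A(T))$.

If $S\sim\mathcal D^n$ and $R\sim\mathcal D^r$ are independent, then
$$\Pr[T_{S^+}\text{ is not a candidate for }S]\le r\,n^{-2/3}.\tag{E.5}$$
To see this, condition on the multiset of $S^+$, which determines $T_{S^+}$. Mark one copy of each distinct entry of $T_{S^+}$, using at most $(n+r)^{1/3}$ marks. The copies are arranged in uniformly random order, so each lands in $R$ with probability $r/(n+r)$. If no marked copy does, then $T_{S^+}$ is a candidate for $S$. A union bound gives (E.5).

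**Step 4 (LOO stability).** Put
$$Y=f(\mathcal B(S),z)-f(\mathcal B(S+z),z).$$
By (E.4) and (E.5), $\Pr[Y<0]\le n^{-2/3}$. By symmetry, the second term of $Y$ has the same expectation as $F_{S+z}(\mathcal B(S+z))$. Thus (E.3) gives $\mathbb EY\le2\eta$. Since $|Y|\le1$,
$$\mathbb E|Y|\le\mathbb EY+2\Pr[Y<0]\le2\eta+2n^{-2/3}\le3\eta.$$
This proves part 2.

**Step 5 (Hypothesis stability).** We may assume $\eta\le1$. Put $r=\lfloor1/\eta\rfloor$, so that
$$\frac1{2\eta}\le r\le\frac1\eta\le\frac{n^{1/4}}4.$$
Draw $W\sim\mathcal D^r$ independently of $S$ and $z$, and put
$$h=\mathcal B(S),\qquad h'=\mathcal B(S+z),\qquad h''=\mathcal B(S+z+W).$$
The sample $W$ appears only in the analysis. Let $E$ be the event that $T_{S+z+W}$ is not a candidate for $S$. By (E.5),
$$r\Pr[E]\le r(r+1)n^{-2/3}\le1.$$

Outside $E$, this tuple is a candidate for both $S$ and $S+z$. Applying (E.4) to $S+z$, extended by $W$, gives $L_W(h'')\le L_W(h')$. Applying it to $S$, extended by $z+W$, gives $L_W(h'')\le L_W(h)+1$. On $E$ we still have $L_W(h'')\le r$. In all cases, therefore,
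$$L_W(h'')\le\min\{L_W(h),L_W(h')\}+1+r\mathbf 1_E.$$
Writing the minimum as the average minus half the absolute difference, we obtain
$$\tfrac12\,\mathbb E|L_W(h)-L_W(h')|\le\tfrac12\,\mathbb E[L_W(h)+L_W(h')]-\mathbb EL_W(h'')+2.\tag{E.6}$$

The hypotheses $h$ and $h'$ are independent of $W$. By (E.3), the first term on the right is at most $r(F^*_{\mathcal D}+\eta)$. By symmetry and (E.3),
$$\mathbb EL_W(h'')=r\,\mathbb EF_{S+z+W}(h'')\ge r(F^*_{\mathcal D}-\eta).$$
So the right side of (E.6) is at most $2r\eta+2\le4$.

Given $S$ and $z$, the difference $L_W(h)-L_W(h')$ is a sum of $r$ i.i.d. variables. We apply Lemma A.1 conditionally and then average:
$$\mathbb E|f(h,w)-f(h',w)|\le\frac5{\sqrt r}\,\mathbb E|L_W(h)-L_W(h')|\le\frac{40}{\sqrt r}\le60\sqrt\eta.$$
This proves part 3.

**Step 6 (The converse).** Let $\mathcal C$ be a symmetric AERM with rate $\alpha$ that is LOO stable with rate $\beta$. Then
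$$\mathbb EF_{\mathcal D}(\mathcal C(S))\le\mathbb EF_{S+z}(\mathcal C(S+z))+\beta(n)\le F^*_{\mathcal D}+\alpha(n+1)+\beta(n).$$
So $\mathcal C$ solves Problem 1, which gives the final assertion. ∎

## F Proof of Theorem 3.4

We first give a learner for the avoidance problem and then bound the averaged instability of every symmetric AERM from below.

*Proof of Theorem 3.4.*

**Step 1 (A learner).** Return one plus the largest number that occurs in any example, with $\max\varnothing=0$. A test set contains this output only if its maximum exceeds those of all $n$ examples. By exchangeability, the expected risk is at most $1/(n+1)$. The same output shows that $F_S^*=0$ for every $S$.

**Step 2 (Stability bounds the risk).** Let $\mathcal A$ be a symmetric deterministic AERM with rate $\alpha$. Fix $n$ with $\alpha(n)\le1/2$, and suppose for a contradiction that $\rho_{\mathcal A}(n)<1/5$.

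For independent $S\sim\mathcal D^n$ and $z\sim\mathcal D$, the sample $S^{i\leftarrow z}$ has law $\mathcal D^n$ and has $z$ as its $i$th entry. Therefore
$$\mathbb E[F_{\mathcal D}(\mathcal A(S))-F_S(\mathcal A(S))]=\mathbb E\,\frac1n\sum_{i=1}^n\bigl[f(\mathcal A(S),z)-f(\mathcal A(S^{i\leftarrow z}),z)\bigr].$$
Conditioning on $z$ bounds the right side by $\rho_{\mathcal A}(n)$. Hence, for every $\mathcal D$,
$$\mathbb EF_{\mathcal D}(\mathcal A(S))<\frac7{10}.\tag{F.1}$$

**Step 3 (Coloring by deletions).** Identify $x\in\mathbb N$ with the example $[x]=\{1,\ldots,x\}$. Since $\mathcal A$ is symmetric, it has a well-defined output $a(X)$ on each $X\in[\mathbb N]^n$. Color $U=\{u_1<\cdots<u_{n+1}\}$ by the equivalence relation on $[n+1]$ given by
$$i\sim j\iff a(U\setminus\{u_i\})=a(U\setminus\{u_j\}).$$
There are finitely many colors. By Theorem 2.2, some infinite $G\subseteq\mathbb N$ is homogeneous. From now on, $\sim$ denotes its color.

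Put $N=5n^2$. Under the uniform distribution on $N$ points, $n$ draws are distinct with probability at least $1-\binom n2/N\ge9/10$.

**Step 4 (The two extreme deletions disagree).** Suppose $1\sim n+1$. Let $X_0$ consist of the first $n$ points of $G$, and put $h_0=a(X_0)$. Take any $X\in[G]^n$ lying entirely above $X_0$, and slide a window of $n$ consecutive points along $X_0\cup X$. Each move preserves the output, because $1\sim n+1$. So $a(X)=h_0$.

Let $\mathcal D$ be uniform on $N$ points of $G$ that exceed both $h_0$ and $\max X_0$. Every example in its support contains $h_0$, and the learner returns $h_0$ whenever the draws are distinct. Its expected risk is at least $9/10$, contrary to (F.1). We conclude that $1\not\sim n+1$.

**Step 5 (Choosing the replacement point).** No index is equivalent to both $1$ and $n+1$. Hence, for some $e\in\{1,n+1\}$, at least $(n+1)/2$ indices are inequivalent to $e$.

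Take $N+1$ points of $G$. Let $w$ be the smallest if $e=1$ and the largest if $e=n+1$, and let $\mathcal D$ be uniform on the other $N$ points.

Suppose $S\sim\mathcal D^n$ has distinct entries, and let $U$ consist of these entries and $w$. Then $w=u_e$, and the entries of $S$ form $U\setminus\{u_e\}$. Replacing the entry $u_i$ by $w$ gives $U\setminus\{u_i\}$. So at least half of the $n$ replacements change the output.

**Step 6 (Choosing the test point).** On samples of size $n$ from our $N+1$ points, the learner has finitely many outputs. Let $B$ be a uniformly random subset of these outputs. It is a valid example, and it contains exactly one of any two distinct outputs with probability $1/2$. Therefore
$$\mathbb E_B\,\mathbb E_S\,\frac1n\sum_{i=1}^n\bigl|f(\mathcal A(S^{i\leftarrow w}),B)-f(\mathcal A(S),B)\bigr|\ge\frac9{10}\cdot\frac12\cdot\frac12>\frac15.$$
Some fixed $B$ attains at least this average, which contradicts $\rho_{\mathcal A}(n)<1/5$. ∎

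**Remark F.1 (Worst-case samples).** Let $\mathcal Z=\mathcal H=\{0,1\}$ and $f(h,z)=\mathbf 1\{h\ne z\}$. For large $n$, a symmetric AERM returns different labels on the two constant samples. Its output thus changes between $j$ and $j+1$ ones for some $j$. At the first count, $n-j$ replacements by $1$ change the output. At the second, $j+1$ replacements by $0$ do. So the learner is not uniform-RO stable. This example does not give the averaged statement of Theorem 3.4, since majority vote has averaged instability $O(n^{-1/2})$.

## G Proof of Corollary 3.5

*Proof.* Start from $\mathsf{Hash}_g$ or from $\mathsf{Hash}(\beth_\omega)$, with its randomized learner $\mathcal A$ of rate $\varepsilon$. Use $\mathcal Z$ as the set of unlabeled points and $\mathcal H\cup\{*\}$ as the set of labels. For each $h\in\mathcal H$, define the concept
$$c_h(z)=\begin{cases}*,&f(h,z)=0,\\ h,&f(h,z)=1.\end{cases}$$
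Any label other than $*$ identifies the target. An online learner that predicts $*$ until it errs makes at most one mistake, so the class has Littlestone dimension one. For $\mathsf{Hash}_g$, the domain, the labels, and the class are countable.

**Step 1 (A randomized proper learner).** If a label $h\ne*$ appears, return $c_h$, which is the target. Otherwise, run $\mathcal A$ on the unlabeled sample $S$ and return $c_{\mathcal A(S)}$.

Let the target be $c_t$, let $\mathcal D$ be the marginal distribution, and put $p=F_{\mathcal D}(t)\ge F^*_{\mathcal D}$. The second case has probability $(1-p)^n$. In that case the classification error is at most
$$F_{\mathcal D}(\mathcal A(S))+p\le\bigl(F_{\mathcal D}(\mathcal A(S))-F^*_{\mathcal D}\bigr)+2p.$$
The term in parentheses is always nonnegative, so the expected error is at most
$$\varepsilon(n)+2p(1-p)^n\le\varepsilon(n)+\frac2{en}.$$
Markov's inequality gives the PAC guarantee. For $\mathsf{Hash}(\beth_\omega)$, using $4n$ random buckets makes $\varepsilon(n)=1/(4n)$, and the expected error is then at most $1/n$.

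**Step 2 (No deterministic proper learner).** Given a deterministic proper learner for the concept class, label every point of a hashing sample by $*$ and run it. Return an $h$ for which $c_h$ is its output, using a fixed choice of $h$ for each concept. This defines a deterministic hashing learner.

For every $n$, Appendix C or Appendix D gives a finitely supported $\mathcal D$ on which this learner has risk at least $1/2$ with probability one, while some hypothesis $t$ has risk zero. The target $c_t$ labels the whole support by $*$. Under this target, the classification error of $c_h$ equals $F_{\mathcal D}(h)$. The original learner therefore has error at least $1/2$ with probability one, at every sample size. ∎
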